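\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assum}[dfn]{Assumption}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prob}[dfn]{Problem}
\newtheorem{rem}[dfn]{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Minimum-Energy Additive Noise for Pairwise Bayesian Differential Privacy of Linear Systems with Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian differential privacy, in its pairwise form, requires two inputs drawn from the prior to be $(\eps,\delta)$-indistinguishable with probability at least $\gamma$. For linear systems with a Gaussian prior, the known minimum-energy design is optimal only among Gaussian noises that satisfy a sufficient condition. We determine how far it can be improved by additive, input-independent noise of any distribution, for fixed $\gamma\in(0,1)$. For a stable system whose prior is generated by a stable filter, we find the minimum energy with its exact leading constant as the horizon grows. Here $\delta$ is zero or tends to zero at any rate, and $\eps$ lies anywhere between a constant and a multiple of the horizon. The answer is a convex program, and a heavy-tailed noise attains it. For fixed $\eps$, it passes from a square-root law to a cube-root law in the output spectrum as $\delta$ decreases. For $\eps\le1$ and sufficiently small $\delta/\eps^2$, we also find the minimum for every system and horizon, up to a factor depending only on $\gamma$.
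\end{abstract}

\section{Introduction}
Noise that protects the users of a control system also degrades its performance, so a designer needs to know how much noise is unavoidable. Differential privacy \cite{dwork} gives this question a precise form and has been developed for dynamical systems in \cite{leny,kawano}. Building on the static notion of \cite{triastcyn}, Sugiura, Ito and Kashima \cite{sik} proposed Bayesian differential privacy (BDP) for linear systems, where the inputs to be confused are two independent samples from the prior. They gave a sufficient condition on Gaussian noise and minimized the energy subject to it. The resulting covariance is proportional to that of the output. They also observed that this noise diverges with the horizon, and suggested scaling the privacy level with the horizon. They gave no necessary condition, so it remained unclear whether the shape, the Gaussianity or the growth of the noise is needed.

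More is known for conventional, worst-case privacy. Volume arguments give lower bounds for $\delta=0$ \cite{hardt}, and the passage to $\delta>0$ is quantified for marginal queries in \cite{steinke}. Nikolov and Tang \cite{nikolov} show that correlated Gaussian noise is optimal among unbiased mechanisms up to a factor of order $\log(1/\delta)$ in energy. Square-root covariances appear there and, with a prior, in \cite{xiao}. A cube-root allocation is known for independent Laplace noise \cite{muthu}. The optimal noise spectrum under a mutual information constraint is derived in \cite{fang}. Closest to our aim, Wei, Bienstock and Polychroniadou \cite{wei}, following \cite{dong}, prove that Gaussian noise is asymptotically optimal among additive noises when the protected differences form a Euclidean ball and $\eps$ and a small $\delta$ are fixed. Their proof averages the noise over rotations. This step fails for BDP. The protected differences form an unknown set of probability $\gamma$, chosen by the designer, and averaging mixes them with unprotected ones.

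In this study, we prove a necessary condition that assumes nothing about the shape of this set or the distribution of the noise (Theorem~\ref{thm:nec}). We then construct a noise that matches it (Theorem~\ref{thm:suf}). Together they give the asymptotically exact minimum energy for stable systems and prior filters, for $\delta\to0$ and $\eps$ ranging from constant to linear in the horizon (Theorem~\ref{thm:main} and Corollary~\ref{cor:spec}). Unlike \cite{wei}, the result covers non-flat spectra, pure privacy and growing $\eps$. It also identifies the long-time scaling anticipated in \cite{sik}. All lower bounds concern additive noise, a Gaussian prior and the pairwise guarantee established in \cite{sik}.

Section~\ref{sec:setup} recalls the setting. Section~\ref{sec:lower} derives the necessary condition. Section~\ref{sec:design} designs the mechanism and evaluates the minimum energy. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes.

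\paragraph*{Notations}
The Euclidean norm is $|\cdot|$, and $\varphi$ is the standard Gaussian density on $\bR^n$. Logarithms are natural. We put $L:=\log(1/\delta)$, with $L=\infty$ for $\delta=0$. For positive quantities, $a\simeq b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ lies between two positive constants. The standard Gaussian tail function is $\mathsf Q$, and $\mathsf R(\eps,\delta):=\bigl(\mathsf Q^{-1}(\delta)+\sqrt{\mathsf Q^{-1}(\delta)^2+2\eps}\bigr)/(2\eps)$.

\section{Bayesian differential privacy for dynamical systems}\label{sec:setup}
Consider the system
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0,
\]
with $u(t)\in\bR^m$ and $y(t)\in\bR^q$. Stacking the signals over $t=0,\dots,T$ gives $Y_T=N_TU_T\in\bR^n$, where $n:=(T+1)q$ and $N_T$ is the block Toeplitz matrix of Markov parameters. The private input has the prior $\cN(0,\Sigma)$. The mechanism releases $Y_T+W$, where $W$ is any random vector independent of the input.

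\begin{dfn}[Pairwise BDP]\label{def:bdp}
Let $\gamma\in(0,1)$, $\eps>0$ and $\delta\in[0,1/2)$. Let $\cG$ be the set of $x\in\bR^n$ such that
\begin{equation}\label{eq:dp}
\bP[W+x\in\cS]\le\e^\eps\,\bP[W\in\cS]+\delta\quad\text{for all Borel sets }\cS.
\end{equation}
The noise $W$ is \emph{pairwise $(\gamma,\eps,\delta)$-BDP} if $\bP[X\in\cG]\ge\gamma$, where $X:=N_T(U_T-U_T')$ and $U_T,U_T'$ are independent samples from the prior.
\end{dfn}

The set $\cG$ is closed, since \eqref{eq:dp} can equivalently be tested on continuous $[0,1]$-valued functions.

\begin{rem}
Definition~\ref{def:bdp} is the property obtained in the proof of \cite[Theorem~7]{sik}, and it agrees with the verbal description of BDP given there. The display in \cite[Definition~6]{sik} places the quantifier over $\cS$ outside the probability over $(U_T,U_T')$. That version is weaker: by symmetry, every mechanism satisfies it when $\gamma\le1/2$. Our mechanisms satisfy both versions. Our lower bounds are for the pairwise one.
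\end{rem}

\begin{prob}\label{prob}
Find $E^*:=\inf\{\bE|W|^2: W\text{ is pairwise }(\gamma,\eps,\delta)\text{-BDP}\}$.
\end{prob}

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\Sigma_Y:=N_T\Sigma N_T^\top$, which we assume nonzero. We use coordinates in an orthonormal eigenbasis, so the $X_k\sim\cN(0,2\lambda_k)$ are independent. For $\delta>0$, the design in \cite[Theorem~10]{sik} has energy
\begin{equation}\label{eq:EG}
E_{\rm G}:=c(\gamma,T)^2\,\mathsf R(\eps,\delta)^2\,\Tr\Sigma_Y,
\end{equation}
where $c(\gamma,T)^2/2$ is the $\gamma$-quantile of $\chi^2_{(T+1)m}$. We need the following standard facts.

\begin{lem}\label{lem:basic}
(a) Adding an independent random vector to $W$ preserves \eqref{eq:dp}.

(b) If $x\in\cG$ and $j$ is a positive integer, then $jx$ satisfies \eqref{eq:dp} with parameters $(j\eps,\,j\e^{j\eps}\delta)$.

(c) Let $W$ have a positive density $p$, and put $\ell(w,x):=\log\bigl(p(w)/p(w+x)\bigr)$. If $\bP[\ell(W,x)>\eps]\le\delta$, then $x\in\cG$. If $x\in\cG$, then $\bP[\ell(W,x)>\eps+1]\le2\delta$.
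\end{lem}
\begin{proof}
For (a), condition on the added vector. For (b), apply \eqref{eq:dp} $j$ times to translates of $\cS$. For the first part of (c), split $\int_{\cS-x}p(w)\,dw$ according to whether $\ell(w,x)\le\eps$. For the second, let $\mathcal D:=\{w:\ell(w,x)>\eps+1\}$ and take $\cS=\mathcal D+x$. This gives $\bP[W\in\mathcal D]\le\e^{-1}\bP[W\in\mathcal D]+\delta$.
\end{proof}

\section{Lower bound for arbitrary noise}\label{sec:lower}
\subsection{Formulation}
For $\rho\in[0,1]$ and $s\ge0$, define
\[
f(\rho,s):=\tfrac12\log(1+2\rho s+s^2),\qquad h(\rho):=-\tfrac12\log(1-\rho^2).
\]
For a vector $s\in[0,\infty)^n$, define
\begin{align}
F(s,L)&:=\max\Bigl\{\sum_kf(\rho_k,s_k):\ \rho\in[0,1]^n,\ \sum_kh(\rho_k)\le L\Bigr\},\label{eq:F}\\
J(s)&:=\sum_{k:\lambda_k>0}\frac{2\lambda_k}{s_k^2},\qquad\quad J^*:=\inf\{J(s):F(s,L)\le\eps\}.\label{eq:J}
\end{align}
The constraint in \eqref{eq:F} is void when $L=\infty$. Both $F$ and $J$ are convex in $(\log s_k)_k$, so \eqref{eq:J} is a convex program.

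The variable $s_k$ is the ratio of the standard deviations of $X_k$ and $W_k$, and $J$ is the noise energy. If $X_k$ and $W_k$ were jointly Gaussian with correlation $\rho_k$, then $f$ would be the entropy gained by adding $X_k$ to $W_k$, and $h$ would be their mutual information. Thus $\delta$ limits how strongly the signal may be aligned with the noise, and $\eps$ pays for the resulting expansion.

The function $F$ is nondecreasing in $s$ and $L$. Since $h$ is convex with $h(0)=0$, and $f$ is concave and nonnegative in $\rho$, replacing $\rho$ by $\alpha\rho$ gives
\begin{equation}\label{eq:scale}
F(s,\alpha L)\ge\alpha F(s,L),\qquad0<\alpha\le1.
\end{equation}
We also use $h(\rho)\ge\rho^2/2$, the bound $h(\rho)\le\rho^2$ for $\rho\le1/2$, and
\begin{equation}\label{eq:f}
\frac{\rho s+s^2/2}{(1+s)^2}\le f(\rho,s)\le\rho s+\frac{s^2}2.
\end{equation}

\subsection{Necessary condition for noise scale}
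The proof below adapts Knothe's triangular transport \cite{knothe}, together with the Gaussian change of variables in Rioul's proof of the entropy power inequality \cite{rioul}. Couplings under an information budget are studied in \cite{bai}. We also use the following case of Borell's reverse hypercontractive inequality \cite{borell,mossel}. If $(Z_k,Z_k')$ are independent pairs of jointly Gaussian standard variables with correlations in $[0,1-\eta]$, then for all Borel sets $\mathcal A,\mathcal A'$,
\begin{equation}\label{eq:borell}
\bP[Z\in\mathcal A,\ Z'\in\mathcal A']\ge\bigl(\bP[Z\in\mathcal A]\,\bP[Z'\in\mathcal A']\bigr)^{1/\eta}.
\end{equation}

\begin{thm}\label{thm:nec}
For $\gamma\in(0,1)$ and $\eta\in(0,1/4)$, there is a constant $K$, depending only on $(\gamma,\eta)$, with the following property. Suppose that $W$ is pairwise $(\gamma,\eps,\delta)$-BDP and $L\ge K$. Let $b_k>\sqrt{\Var W_k}$ and $s_k:=\sqrt{2\lambda_k}/b_k$. Then
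\begin{equation}\label{eq:nec}
(1-4\eta)F(s,L)\le\eps+K.
\end{equation}
\end{thm}
\begin{proof}
\emph{Step 1: Transport.}
By Lemma~\ref{lem:basic}(a), we may add to $W$ a nondegenerate Gaussian vector so small that still $\Var W_k<b_k^2$. Then $W$ has a smooth positive density $p$ and smooth conditional distribution functions. Inverting these successively gives $W=\Psi(Z)$ with $Z\sim\cN(0,I)$. Here $\Psi$ is a diffeomorphism, $\Psi_k$ depends only on $z_1,\dots,z_k$, and $t_k:=\partial_k\Psi_k(Z)/b_k>0$. Hence
\begin{equation}\label{eq:jac}
p(W)\prod_kb_kt_k=\varphi(Z).
\end{equation}
Since $\Psi_k$ is square integrable and increasing in $z_k$, Gaussian integration by parts is valid. Together with the Cauchy--Schwarz inequality, it gives
\begin{equation}\label{eq:t}
\bE t_k=\bE[Z_kW_k]/b_k\le1.
\end{equation}

Let $\rho$ be $1-\eta$ times a maximizer in \eqref{eq:F}, and put $F_0:=\sum_kf(\rho_k,s_k)$. As in \eqref{eq:scale},
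\begin{equation}\label{eq:rho}
\rho_k\le1-\eta,\qquad\sum_kh(\rho_k)\le(1-\eta)L,\qquad F_0\ge(1-\eta)F(s,L).
\end{equation}
We couple $X$ with $W$ by setting $X_k=s_kb_kZ_k'$, where the $(Z_k,Z_k')$ are independent standard Gaussian pairs with correlations $\rho_k$.

\emph{Step 2: A volume inequality.}
Put
\[
\beta_k:=\e^{f(\rho_k,s_k)},\qquad V_k:=\frac{Z_k+s_kZ_k'}{\beta_k},\qquad a_k:=\frac{\rho_ks_k+s_k^2}{\beta_k^2}=1-\frac{1+\rho_ks_k}{\beta_k^2}.
\]
Then $V\sim\cN(0,I)$ and $0\le a_k\le1-\beta_k^{-2}\le2f(\rho_k,s_k)$. Regression on $V$ gives
\[
Z_k=\frac{1+\rho_ks_k}{\beta_k}V_k+\xi_k,\qquad Z_k'=\frac{\rho_k+s_k}{\beta_k}V_k+\xi_k',
\]
with $(\xi,\xi')$ independent of $V$. For fixed $(\xi,\xi')$, the map $V\mapsto W+X$ is triangular. Its diagonal derivatives are
\[
D_k=b_k\frac{(1+\rho_ks_k)t_k+(\rho_k+s_k)s_k}{\beta_k}=b_kt_k\,\beta_k\Bigl(1-a_k+\frac{a_k}{t_k}\Bigr)>0,
\]
so it is injective. By a change of variables, $\Lambda:=p(W+X)\prod_kD_k/\varphi(V)$ satisfies $\bE\Lambda\le1$. Now use \eqref{eq:jac} and $\log(1-a+a/t)\ge-a\log t\ge a(1-t)$ to obtain
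\begin{equation}\label{eq:key}
\log\Lambda\ge F_0-\ell(W,X)+\Delta+\sum_ka_k(1-t_k),\qquad\Delta:=\tfrac12\bigl(|V|^2-|Z|^2\bigr).
\end{equation}

\emph{Step 3: Choice of an outcome.}
By \eqref{eq:t} and Markov's inequality, the event $\sum_ka_kt_k\le(1+\eta)\sum_ka_k$ has probability at least $\eta/2$. It depends only on $Z$, while $\{X\in\cG\}$ depends only on $Z'$. By \eqref{eq:borell}, both occur with probability at least $p_0:=(\gamma\eta/2)^{1/\eta}$. We exclude three events, each of probability at most $p_0/4$.

The first is $\{\Lambda>4/p_0\}$, to which Markov's inequality applies.

The second is $\{\Delta<-\sqrt{8F_0/p_0}\}$. Chebyshev's inequality applies because $\bE\Delta=0$ and
\[
\Var\Delta=\sum_k\Bigl(1-\frac{(1+\rho_ks_k)^2}{\beta_k^2}\Bigr)\le2F_0.
\]

The third is $\{X\in\cG,\ \ell(W,X)>\eps+1\}$. If $Z$ and $Z'$ were independent, its probability would be at most $2\delta$ by Lemma~\ref{lem:basic}(c). For $\delta=0$, it is therefore null under our coupling too, by absolute continuity. For $\delta>0$, let $\iota$ be the log-density of the law of $(Z,Z')$ with respect to the product of its marginals. Under the coupling, the variables $\zeta_k^\pm:=(Z_k\pm Z_k')/\sqrt{2(1\pm\rho_k)}$ are independent and standard Gaussian, and
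\[
\iota=\sum_k\Bigl(h(\rho_k)+\frac{\rho_k}2\bigl((\zeta_k^+)^2-(\zeta_k^-)^2\bigr)\Bigr).
\]
Thus $\bE\iota\le(1-\eta)L$ and $\Var\iota=\sum_k\rho_k^2\le2L$. The third event has probability at most
\[
\bP[\iota>(1-\eta/2)L]+2\delta\,\e^{(1-\eta/2)L}\le\frac8{\eta^2L}+2\e^{-\eta L/2},
\]
which is at most $p_0/4$ if $K$ is large enough.

Some outcome remains. At that outcome, \eqref{eq:key} and $\sum_ka_k\le2F_0$ give
\[
\log(4/p_0)\ge F_0-\eps-1-\sqrt{8F_0/p_0}-2\eta F_0\ge(1-3\eta)F_0-\eps-1-\frac2{\eta p_0}.
\]
Combining this with \eqref{eq:rho} proves \eqref{eq:nec}.
\end{proof}

The constant $K$ depends on neither the system nor the horizon. When $\eps$ is not large, we reduce its effect by applying the theorem to $jX$ through Lemma~\ref{lem:basic}(b). For each positive integer $j$, this gives
\begin{equation}\label{eq:group}
(1-4\eta)\,F(js,\ L-j\eps-\log j)\le j\eps+K\qquad\text{if }L-j\eps-\log j\ge K.
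\end{equation}

\section{Design of mechanism}\label{sec:design}
\subsection{Sufficient condition for a heavy-tailed noise}
We group the coordinates that share a value of $s_k$. On each group, the noise density is constant inside a ball and decays polynomially outside it. Let $L_M$ be the level that a sum of $M$ independent standard exponential variables exceeds with probability $\delta$, with $L_M=\infty$ for $\delta=0$. For fixed $M$, we have $L_M/L\to1$ as $\delta\downarrow0$.

\begin{thm}\label{thm:suf}
Let $s\in(0,\infty)^n$ take at most $M$ distinct values $\sigma_i$, on index sets $\cI_i$ of sizes $d_i$. Let $\nu>2$, and put
\[
\omega:=\Bigl(\frac{8\sum_k\lambda_k^2}{1-\gamma}\Bigr)^{1/2},\qquad R_i:=\frac1{\sigma_i}\Bigl(\omega+2\sum_{k\in\cI_i}\lambda_k\Bigr)^{1/2}.
\]
The noise with density $p(w)\propto\prod_i\max(|w_{\cI_i}|,R_i)^{-(d_i+\nu)}$ satisfies
\begin{equation}\label{eq:energy}
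\bE|W|^2\le\frac\nu{\nu-2}\Bigl(J(s)+\omega\sum_i\sigma_i^{-2}\Bigr).
\end{equation}
It is pairwise $(\gamma,\eps,\delta)$-BDP if
\begin{equation}\label{eq:suf}
F(s,L_M)+(\nu+1)\sum_i\log(1+\sigma_i)\le\eps.
\end{equation}
\end{thm}
\begin{proof}
Polar integration gives $\bE|W_{\cI_i}|^2=R_i^2\,d_i\nu/((d_i+2)(\nu-2))$, which implies \eqref{eq:energy}.

Since $\Var X_k^2=8\lambda_k^2$, Chebyshev's inequality and a union bound show that, with probability at least $\gamma$, $|X_{\cI_i}|\le\sigma_iR_i$ for all $i$. Fix such a value $x$ of $X$. Let $\varrho_i$ be the positive part of the cosine of the angle between $W_{\cI_i}$ and $x_{\cI_i}$, or zero if $x_{\cI_i}=0$. With $\mu_i:=\max(|W_{\cI_i}|,R_i)$,
\[
\max(|W_{\cI_i}+x_{\cI_i}|,R_i)^2\le\mu_i^2\,(1+2\varrho_i\sigma_i+\sigma_i^2).
\]
Therefore
\begin{equation}\label{eq:loss}
\ell(W,x)\le\sum_i(d_i-1)f(\varrho_i,\sigma_i)+(\nu+1)\sum_i\log(1+\sigma_i).
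\end{equation}

The directions of the $W_{\cI_i}$ are independent and uniform. For $d_i\ge2$, the squared sine of the angle has a density proportional to $y^{(d_i-3)/2}(1-y)^{-1/2}$ on $(0,1)$. The substitution $y=vy'$ shows that it is below $v$ with probability at most $v^{(d_i-1)/2}$. Thus $(d_i-1)h(\varrho_i)$ is stochastically dominated by a standard exponential variable. It follows that
\[
\sum_{i:d_i\ge2}(d_i-1)h(\varrho_i)\le L_M
\]
with probability at least $1-\delta$. On this event, assign $\varrho_i$ to $d_i-1$ coordinates of $\cI_i$ and zero to the remaining one. This shows that the first sum in \eqref{eq:loss} is at most $F(s,L_M)$. By \eqref{eq:suf} and Lemma~\ref{lem:basic}(c), $x\in\cG$.
\end{proof}

\subsection{Asymptotic analysis}
We now show that the two conditions match for long horizons.

\begin{assum}\label{as}
There is $c_0\in(0,1)$ such that, for all large $T$, $\lambda_1\le1/c_0$ and at least $c_0n$ eigenvalues satisfy $\lambda_k\ge c_0$.
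\end{assum}

The next lemma replaces $s$ by a vector with few distinct values and some slack in the constraint.

\begin{lem}\label{lem:reg}
Under Assumption~\ref{as}, let $\bar r,\eta>0$. There are an integer $M$ and $\theta\in(0,1)$, depending only on $(c_0,\bar r,\eta)$, such that the following holds. Suppose that $L\ge1$, $F(s,L)\le\bar rn$ and $J(s)<\infty$, and put $u:=\sqrt{n/J(s)}$. Then
\begin{equation}\label{eq:g}
g(u):=nu^2+u\min(n,\sqrt{nL})\le MF(s,L).
\end{equation}
Moreover, there is $s'$ with at most $M$ distinct values, all in $[u/M,Mu]$, such that
\[
J(s')\le(1+\eta)J(s),\qquad F(s',L)\le(1-\theta)F(s,L).
\]
\end{lem}
\begin{proof}
At most $c_0n/2$ terms of $J(s)=n/u^2$ exceed $2/(c_0u^2)$. Hence $s_k\ge c_0u$ for at least $c_0n/2$ indices. Taking every $\rho_k$ equal to $\rho:=\frac12\min(1,\sqrt{L/n})$ gives
\[
\bar rn\ge F(s,L)\ge\tfrac12c_0n\,f(\rho,c_0u).
\]
So $u\le\bar u$ and then, by \eqref{eq:f}, $g(u)\le K_0F(s,L)$. Here $\bar u$ and $K_0\ge1$ depend only on $(c_0,\bar r)$.

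Let $\alpha:=(1+\eta)^{1/5}$. We modify $s$ in three steps.
\begin{enumerate}
\item Cap the entries at $K_1u$, where $K_1^2:=2/(c_0(\alpha-1))$. This multiplies $J$ by at most $\alpha$ and does not increase $F$.
\item Divide the entries by $\alpha$, which multiplies $J$ by $\alpha^2$. On $0<z\le(1+K_1\bar u)^2$, the ratio $\log(1+z/\alpha)/\log(1+z)$ is at most $1-2\theta$ for some $\theta>0$. So $F$ is multiplied by at most $1-2\theta$.
\item Let $\tau:=\theta/(2K_0)$. Raise the entries below $\tau u$ to $\tau u$, and round the others down to the grid $\{\tau u\alpha^i\}_{i\ge0}$. This multiplies $J$ by at most $\alpha^2$. By \eqref{eq:f} and $\sum_k\rho_k\le\min(n,\sqrt{2nL})$, it adds at most $2\tau g(u)\le\theta F(s,L)$ to $F$.
\end{enumerate}
The resulting vector has the stated properties if $M$ is large enough.
\end{proof}

\begin{thm}[Minimum energy]\label{thm:main}
Suppose that Assumption~\ref{as} holds. Fix $\gamma\in(0,1)$ and $\eps_0,\bar r>0$. Let $\eps$ and $\delta$ depend on $T$, with $\eps_0\le\eps\le\bar rn$ and $\delta\to0$, where $\delta=0$ is allowed. Then
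\[
\lim_{T\to\infty}E^*/J^*=1.
\]
\end{thm}
\begin{proof}
Fix $\eta>0$.

\emph{Upper bound.}
Take $s$ feasible in \eqref{eq:J} with $J(s)\le(1+\eta)J^*$. Apply Theorem~\ref{thm:suf} to the vector $s'$ of Lemma~\ref{lem:reg}, with $\nu=2+2/\eta$. For large $T$ we have $L_M\le(1+\theta)L$, so $F(s',L_M)\le(1-\theta^2)\eps$ by \eqref{eq:scale}. By \eqref{eq:g}, the second term in \eqref{eq:suf} is at most
\[
(\nu+1)M^2u\le(\nu+1)M^3\eps/\sqrt n=o(\eps).
\]
Hence \eqref{eq:suf} holds for large $T$. Since $\omega=O(\sqrt n)$, we also have $\omega\sum_i\sigma_i^{-2}\le\omega M^3J(s)/n=o(J(s))$. By \eqref{eq:energy}, $\limsup E^*/J^*\le(1+\eta)^3$.

\emph{Lower bound.}
Choose a pairwise BDP noise and $b_k>\sqrt{\Var W_k}$ with $|b|^2\le E^*+\eta J^*$. Define $s$ as in Theorem~\ref{thm:nec}. Then $J(s)\le|b|^2$, and $F(s,L)=O(\eps)$ by \eqref{eq:nec}. We claim that there is $\tilde s$ with
\begin{equation}\label{eq:claim}
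J(\tilde s)\le(1+o(1))J(s),\qquad F(\tilde s,L)\le(1+o(1))\eps.
\end{equation}
By passing to subsequences, it suffices to treat the case $\eps\to\infty$ and the case of bounded $\eps$. In the first case $\tilde s=s$ works, because the parameter $\eta$ in \eqref{eq:nec} is arbitrary.

In the second case, \eqref{eq:g} gives $u\to0$. Put $\tilde s_k:=\min(s_k,\sqrt u)$, so that $J(\tilde s)\le(1+2u/c_0)J(s)$. For fixed $j$, \eqref{eq:f} gives $f(\rho,j\tilde s_k)\ge jf(\rho,\tilde s_k)/(1+j\sqrt u)^2$. Also, $j\eps+\log j$ is bounded while $L\to\infty$. For each $\eta'\in(0,1/4)$, \eqref{eq:group} and \eqref{eq:scale} therefore yield
\[
\limsup_{T\to\infty}\frac{F(\tilde s,L)}\eps\le\frac1{1-4\eta'}\Bigl(1+\frac{K(\gamma,\eta')}{j\eps_0}\Bigr).
\]
Letting $j\to\infty$ and then $\eta'\to0$ proves \eqref{eq:claim}.

Lemma~\ref{lem:reg}, applied to $\tilde s$, now produces a vector that is feasible in \eqref{eq:J} for large $T$. Hence $J^*\le(1+\eta+o(1))(E^*+\eta J^*)$. Since $\eta$ is arbitrary, the proof is complete.
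\end{proof}

Note that $J^*$ does not involve $\gamma$. To leading order, protecting one percent of the pairs costs as much as protecting ninety-nine percent.

\subsection{Frequency-domain expression}
As in \cite[Example~5]{sik}, let the input be standard white Gaussian noise passed through a linear filter with zero initial state. Suppose that the filter and the system are asymptotically stable, and that their cascade has the transfer function $H\not\equiv0$. Define the output spectrum and its averages by
\[
\Phi(\vartheta):=H(\e^{\mathrm j\vartheta})H(\e^{\mathrm j\vartheta})^*,\qquad\langle\psi(\Phi)\rangle:=\frac1{2\pi q}\int_{-\pi}^\pi\Tr\psi(\Phi(\vartheta))\,d\vartheta.
\]
The nonzero $\lambda_k$ are squared singular values of the block Toeplitz matrix of $H$, so $\lambda_1\le\|H\|_\infty^2$. The Szeg\H{o} theorem for singular values \cite{tilli} states that
\begin{equation}\label{eq:szego}
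\frac1n\sum_k\psi(\lambda_k)\to\langle\psi(\Phi)\rangle\quad\text{for every continuous }\psi.
\end{equation}
In particular, Assumption~\ref{as} holds. Let $\lambda(x)$, $0<x\le1$, be the nonincreasing function satisfying $\int_0^1\psi(\lambda(x))\,dx=\langle\psi(\Phi)\rangle$ for all such $\psi$.

\begin{cor}\label{cor:spec}
In this setting, fix $\gamma\in(0,1)$ and let $T\to\infty$.
\begin{enumerate}
\item[(i)] If $\eps$ is fixed, $L\to\infty$ and $L/T\to0$, then $E^*\simeq4Ln^2\langle\Phi^{1/2}\rangle^2/\eps^2$.
\item[(ii)] If $\eps$ is fixed and $L/T\to\infty$, in particular if $\delta=0$, then $E^*\simeq2n^3\langle\Phi^{1/3}\rangle^3/\eps^2$.
\item[(iii)] If $\eps=rn$ and $L=\kappa n$ with fixed $r\in(0,\infty)$ and $\kappa\in(0,\infty]$, then
\[
\frac{E^*}n\to\inf\Bigl\{\int_0^1\frac{2\lambda(x)}{s(x)^2}\,dx:\ \bar F(s)\le r\Bigr\},\qquad\bar F(s):=\sup_{\int h(\rho)\le\kappa}\int_0^1f(\rho(x),s(x))\,dx,
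\]
where $s>0$ and $\rho\in[0,1]$ are measurable functions.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to evaluate $J^*$. For the lower bounds in (i) and (ii), Lemma~\ref{lem:reg} lets us assume, at the cost of a factor $1+\eta$, that $s_k\in[u/M,Mu]$ with $u\to0$. Then $f(\rho,s_k)\ge(1-o(1))\rho s_k$ uniformly.

(i) Take $\rho_k=(1-\eta)\sqrt{2L}\,s_k/|s|$. Since $\rho_k\le M^2\sqrt{2L/n}\to0$, this choice is admissible for large $T$. It gives $\eps\ge(1-\eta-o(1))\sqrt{2L}\,|s|$. By the Cauchy--Schwarz inequality, $J(s)|s|^2\ge2(\sum_k\lambda_k^{1/2})^2$, with equality for $s_k\propto\lambda_k^{1/4}$. Conversely, $F(s,L)\le\sqrt{2L}\,|s|+|s|^2/2$, so every $s$ with $|s|=(1-\eta)\eps/\sqrt{2L}$ is feasible for large $T$. Now apply \eqref{eq:szego}.

(ii) The choice $\rho_k=1-\eta$ is admissible for large $T$ and gives $\eps\ge(1-\eta-o(1))\sum_ks_k$. By H\"older's inequality, $J(s)(\sum_ks_k)^2\ge2(\sum_k\lambda_k^{1/3})^3$, with equality for $s_k\propto\lambda_k^{1/3}$. Conversely, $F(s,L)\le\sum_k\log(1+s_k)\le\sum_ks_k$. Again apply \eqref{eq:szego}.

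(iii) Identify vectors with step functions on $n$ equal cells. Jensen's inequality in $\rho$ gives $F(s,L)=n\bar F(s)$. By \eqref{eq:szego}, $\lambda_{\lceil nx\rceil}\to\lambda(x)$ in $L^1(0,1)$. Since $0\le\partial f/\partial s\le1$, the functional $\bar F$ is $1$-Lipschitz on $L^1(0,1)$.

The proof of Lemma~\ref{lem:reg} applies equally with integrals in place of normalized sums. For near-minimizers of either problem, $u$ is bounded above by \eqref{eq:g}. It is bounded below because $s\equiv\e^r-1$ is feasible. Thus, at the cost of a factor $1+\eta$, we may require in both problems that $\bar F(s)\le(1-\theta)r$ and that $s$ take values in a fixed compact subinterval of $(0,\infty)$. On such step functions, the two objectives differ by $o(1)$ uniformly, which gives the lower bound. Conversely, the cell averages of any such function converge to it in $L^1(0,1)$. They are therefore feasible for large $T$, and their objective values converge, which gives the upper bound.
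\end{proof}

The design \eqref{eq:EG} makes the noise variance proportional to $\lambda_k$. In the asymptotically optimal allocations above, the variance $2\lambda_k/s_k^2$ is proportional to $\lambda_k^{1/2}$ in (i) and to $\lambda_k^{1/3}$ in (ii). Moreover, \eqref{eq:g} gives $J^*/n\ge n/(M\eps)$. Within the range of Theorem~\ref{thm:main}, bounded noise power therefore requires $\eps$ to grow linearly in $T$, and (iii) gives the exact power under that scaling.

\subsection{Arbitrary systems and horizons}
Since the constant in Theorem~\ref{thm:nec} is independent of the system, it also gives a result without Assumption~\ref{as}, valid for fixed $\delta$.

\begin{thm}\label{thm:finite}
For each $\gamma\in(0,1)$, there is $\delta_\gamma>0$ such that, for every system, Gaussian prior and horizon, and all $\eps\in(0,1]$ and $\delta\in[0,\delta_\gamma\eps^2]$,
\begin{equation}\label{eq:finite}
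E^*\asymp\frac1{\eps^2}\Bigl[\Bigl(\sum_{k\le L}\lambda_k^{1/3}\Bigr)^3+L\Bigl(\sum_{k>L}\lambda_k^{1/2}\Bigr)^2\Bigr].
\end{equation}
The constants depend only on $\gamma$, and the second term is zero if $L\ge n$.
\end{thm}
\begin{proof}
\emph{Lower bound.}
Take $b$ and $s$ as in Theorem~\ref{thm:nec}, and use \eqref{eq:group} with $\eta=1/8$ and $j=\lceil1/\eps\rceil$. For small $\delta_\gamma$, we have $L-j\eps-\log j\ge L/2\ge\max(K,1)$. Hence $F(js,L/2)\le4+2K$. Since $2j\sum_k\rho_ks_k\le\prod_k(1+2j\rho_ks_k)$, there is $K_2$, depending only on $\gamma$, such that
\begin{equation}\label{eq:lin}
\sum_k\rho_ks_k\le K_2\eps\quad\text{whenever }\rho\in[0,1/2]^n\text{ and }|\rho|^2\le L/2.
\end{equation}
Let $\cI$ index the $\min(n,\lfloor L\rfloor)$ largest entries of $s$. Taking $\rho_k=1/2$ on $\cI$ and zero elsewhere gives $\sum_{k\le L}s_k\le\sum_{k\in\cI}s_k\le2K_2\eps$. By H\"older's inequality,
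\[
2\Bigl(\sum_{k\le L}\lambda_k^{1/3}\Bigr)^3\le(2K_2\eps)^2|b|^2.
\]

If $L<n$, then $s_k\le4K_2\eps/L$ for $k\notin\cI$. Put $v^2:=\sum_{k\notin\cI}s_k^2$. If $v\ge4K_2\eps/\sqrt L$, the choice $\rho_k=\sqrt L\,s_k/(2v)$ off $\cI$, and zero on $\cI$, contradicts \eqref{eq:lin}. Hence
\[
\sum_{k>L}\sqrt{2\lambda_k}\le\sum_{k\notin\cI}s_kb_k\le v|b|\le4K_2\eps|b|/\sqrt L.
\]
Taking the infimum over $b$ and $W$ proves the lower bound.

\emph{Upper bound.}
Discard the coordinates with $\lambda_k=0$, and use independent noise on the others. For $k\le L$, use Laplace noise of scale $b_k=K_3\eps^{-1}\lambda_k^{1/6}\sum_{i\le L}\lambda_i^{1/3}$. For $k>L$, use Gaussian noise of variance $b_k^2=K_3^2\eps^{-2}L\lambda_k^{1/2}\sum_{i>L}\lambda_i^{1/2}$. The energy is at most $2K_3^2$ times the right-hand side of \eqref{eq:finite}. By Markov's inequality, the bounds
\[
\sum_{k\le L}\frac{|X_k|}{b_k}\le\frac\eps2,\qquad\mu^2:=\sum_{k>L}\frac{X_k^2}{b_k^2}\le\frac{\eps^2}{32L}
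\]
hold except with probability $2\sqrt2/K_3+64/K_3^2$. Choose $K_3$ so that this is at most $1-\gamma$. Given such an $X$, the Laplace coordinates contribute at most $\eps/2$ to $\ell$. The Gaussian coordinates, if any, contribute an $\cN(\mu^2/2,\mu^2)$ variable, which is at most $\mu^2/2+\mu\sqrt{2L}\le\eps/2$ with probability at least $1-\delta$. Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

\begin{rem}[Input noise mechanism]
Projecting $W$ onto the range of $\Sigma_Y$ preserves pairwise BDP and does not increase the energy. The projected noise equals $N_TV_T$ for some input noise $V_T$. Hence $E^*$ is also the infimum of $\bE|N_TV_T|^2$ over pairwise BDP input noises. In the feedback loop of \cite[Section~IV]{sik}, this is the tracking error energy caused by the noise. For a known horizon, the noise can be drawn in advance and applied causally.
\end{rem}

\section{Examples}\label{sec:ex}
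We compare $E^*$ with $E_{\rm G}$ for $m=q=1$. Recall that $c(\gamma,T)^2\simeq2n$ and $\mathsf Q^{-1}(\delta)^2\simeq2L$.

\emph{Low-pass output.}
In the regime of Corollary~\ref{cor:spec}(i),
\[
E_{\rm G}/E^*\to\langle|H|^2\rangle/\langle|H|\rangle^2.
\]
Thus \eqref{eq:EG} is asymptotically optimal in this regime if and only if $H$ has constant gain. For $H(z)=(1-az^{-1})^{-2}$ with $0<a<1$, Parseval's identity gives $\langle|H|\rangle=(1-a^2)^{-1}$ and $\langle|H|^2\rangle=(1+a^2)(1-a^2)^{-3}$. The ratio is $(1+a^2)/(1-a^2)$, which is about $33$ for $a=0.97$ and unbounded as $a\to1$.

\emph{Long-time average privacy.}
Let $\Sigma_Y=I$, $\eps=rn$ and $L=\kappa n$ with $0<\kappa<\infty$. By convexity and symmetry, constant vectors $s$ and $\rho$ are optimal in \eqref{eq:J} and \eqref{eq:F}. Hence
\[
\frac{E^*}n\to\frac2{\bigl(\sqrt{\e^{2r}-\e^{-2\kappa}}-\sqrt{1-\e^{-2\kappa}}\bigr)^2},\qquad\frac{E_{\rm G}}n\to\frac2{\bigl(\sqrt{2r+2\kappa}-\sqrt{2\kappa}\bigr)^2}.
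\]
The optimal power decays exponentially in $r$, whereas the Gaussian design decays as $1/r$. For $\kappa=0.1$, the two limits are $0.44$ and $1.86$ at $r=1$, and $0.0052$ and $0.48$ at $r=3$.

\emph{Largest possible gap.}
In the range of Theorem~\ref{thm:finite} with $\delta>0$, we have $E_{\rm G}\asymp nL\Tr\Sigma_Y/\eps^2$, while the bracket in \eqref{eq:finite} is at least $\Tr\Sigma_Y$. So $E_{\rm G}/E^*=O(nL)$ for every system. This order is attained by $y(t)=ay(t-1)+u(t)$ with fixed $a>1$ and $\Sigma=I$. Indeed, $N_T$ has an entry $a^T$, so $\lambda_1\ge a^{2T}$. Also, $|N_T^{-1}v|\ge(a-1)|v|$ whenever the last entry of $v$ vanishes, so $\lambda_2\le(a-1)^{-2}$. The bracket in \eqref{eq:finite} is then $O(\lambda_1+n^3)=O(\lambda_1)$, and
\[
E_{\rm G}/E^*\asymp(T+1)\log(1/\delta).
\]

\section{Conclusion}\label{sec:conc}
We derived matching necessary and sufficient conditions on additive noise for pairwise Bayesian differential privacy with a Gaussian prior. For stable systems and prior filters, they determine the minimum energy to leading order when $T\to\infty$, $\delta\to0$, $\gamma$ is fixed, and $\eps$ lies between a constant and a multiple of $T$. Both the spectrum and the distribution of the known Gaussian design can be improved, each by an unbounded factor. The exact constant for fixed $\delta>0$, the regime $\gamma\to1$, and noise that depends on the input are not settled here.

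\end{document}
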